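# Not All Learnable Distribution Classes Are Replicably Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a class of distributions on $[0,1]$ that can be learned to total variation error $\alpha$ from $O(1/\alpha)$ samples, and is therefore privately learnable, but has no replicable learner. For every Borel learner, a single member of the class defeats it at all sample sizes: two runs with the same seed have probability zero of returning the same nontrivial estimate. In contrast, every learnable class on the line without singular continuous parts is replicably learnable. This follows from a correlated sampler with disagreement factor $3$, which we show is optimal.

## 1 Introduction

Two analysts hold independent samples from an unknown member $p$ of a known class $\mathcal Q$. They have agreed in advance on a string of random bits. Can they report exactly the same estimate, close to $p$ in total variation distance? This is density estimation [DL01] under the *replicability* requirement of Impagliazzo, Lei, Pitassi, and Sorrell [ILPS22].

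Replicability is closely tied to approximate differential privacy (DP). The two are statistically equivalent for tasks with finitely many outputs [GKM21, BGH+23], although they can differ computationally [BGH+23]. Kalavasis, Karbasi, Moran, and Velegkas [KKMV23] showed that they are equivalent for binary PAC learning on any domain, and that TV-indistinguishable algorithms on countable domains can be made replicable. A main tool in these works is *correlated sampling*, which is available for any family of distributions with a common $\sigma$-finite dominating measure [BGH+20, AS19, LA19].

Recently, Afzali, Ashtiani, Bie, Kamath, Liu, Mouzakis, and Singhal [AAB+26] proved that every learnable distribution class on a standard Borel space is privately learnable. To handle classes without a dominating measure, they use a *grand coupling*: random variables $Z_P\sim P$, one for every distribution $P$, with $\Pr[Z_P\ne Z_Q]\le 2\,\mathrm{TV}(P,Q)$.

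This seems to give replicability as well. Each analyst would compute a very accurate estimate $\hat q$, read off the synthetic dataset $Z_{\hat q^\ell}$, and learn again from it. However, the algorithm of [AAB+26] samples finitely many coordinates of the coupling jointly, knowing all the distributions involved. Analysts who cannot communicate need each $Z_P$ to be a function of $P$ and the seed alone. So the following question remains.

**Question 1.1.** *Is every learnable distribution class replicably learnable?*

Our main result is a negative answer. It rules out this use of the coupling along with every other Borel learner, proper or improper.

### 1.1 Results

Let $\mathcal X$ be a standard Borel space and $\Delta(\mathcal X)$ its space of distributions. A *seed* $\omega$ is drawn from a standard Borel probability space $(\Omega,\lambda)$; an infinite string of fair bits is an example.

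A *learner* is a Borel map $A:\mathcal X^*\times\Omega\to\Delta(\mathcal X)$. Every Markov kernel can be written this way, so this is the notion of algorithm used in [AAB+26]. Larger seed spaces add nothing, since a jointly measurable learner depends on only countably many events of its seed.

**Definition 1.2** (Replicable learning). A class $\mathcal Q$ is *learnable* with sample complexity $m$ if some learner satisfies $\Pr[\mathrm{TV}(A(S,\omega),p)\ge\alpha]\le\beta$ whenever $p\in\mathcal Q$, $S\sim p^n$, and $n\ge m(\alpha,\beta)$. It is *replicably learnable* if for all $\alpha,\rho\in(0,1)$ there are a learner $A$ and an integer $n$ such that, for all $p\in\mathcal Q$ and independent $S,S'\sim p^n$,
$$\Pr\big[A(S,\omega)=A(S',\omega)\text{ and }\mathrm{TV}(A(S,\omega),p)<\alpha\big]\ge1-\rho .$$

Unlike [ILPS22], we ask for replication only on members of $\mathcal Q$. This makes the following lower bound stronger.

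**Theorem 1.3** (A learnable class with no replicable learner). *There is a class $\mathcal Q^*\subseteq\Delta([0,1])$ with the following properties.*

1. *It is learnable with $m(\alpha,\beta)=\lceil 4\ln(1/\beta)/\alpha\rceil$. It is also $15$-agnostically learnable, and $(\varepsilon,\delta)$-DP learnable from $O\big(\frac{1}{\alpha\varepsilon}\log\frac4\delta\log\frac4\beta\big)$ samples.*
2. *For every learner $A$ there is a $p\in\mathcal Q^*$ such that, for every $n$ and independent $S,S'\sim p^n$,*
$$\Pr\big[A(S,\omega)=A(S',\omega)\text{ and }\mathrm{TV}(A(S,\omega),p)<1\big]=0 .$$

Thus it does not help to accept error close to $1$, to accept a tiny chance of replication, or to let $n$ depend on $p$.

The theorem also rules out global stability [BLM20] and list global stability [AAL25], two earlier routes to private learning. Either would give a learner that outputs some fixed accurate estimate with positive probability. By Jensen's inequality, two runs with the same seed would then both output it with positive probability.

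Our second result shows what a counterexample requires. Fix a probability measure $\nu$ on $\mathcal X$. Call a distribution *$\nu$-tame* if it is the sum of a discrete measure, with atoms anywhere, and a measure absolutely continuous with respect to $\nu$. For Lebesgue measure on $[0,1]$ we just say *tame*; this means having no singular continuous part.

**Theorem 1.4** (Informal version of Theorem 6.1). *Every learnable class of $\nu$-tame distributions is replicably learnable, and polynomial sample complexity is preserved. If non-Borel maps built with the axiom of choice are admitted as learners, the same holds for every learnable class.*

In particular, the Borel assumption in Theorem 1.3 cannot be dropped.

Finally, we determine the cost of running a grand coupling from a seed. A *correlated sampler with factor $c$* on a family $\mathcal P$ consists of random variables $\Phi(P,\omega)\sim P$, all functions of one seed, such that
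$$\Pr[\Phi(P,\omega)\ne\Phi(Q,\omega)]\le c\,\mathrm{TV}(P,Q)\qquad\text{for all }P,Q\in\mathcal P.$$
It is *Borel* if $\Phi$ is jointly measurable. For absolutely continuous distributions the optimal factor is $2$ [AS19, LA19].

**Theorem 1.5** (Couplings from a seed).

1. *On the tame distributions on $[0,1]$, the optimal factor of a Borel correlated sampler is exactly $3$. The lower bound holds already for finitely supported distributions.*
2. *On all of $\Delta([0,1])$, no Borel correlated sampler has a finite factor. Without the Borel requirement, the optimal factor lies in $[5/2,3]$.*

Li and Anantharam [LA19, footnote 8] obtained factor $2$ for all distributions on an unrestricted probability space. On the standard probability space they obtained factor $k$ for supports of size at most $k$, and left open whether $2$ is possible for all distributions. The bound $5/2$ answers their question negatively. We do not close the gap between $5/2$ and $3$.

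### 1.2 Techniques

A familiar way to make a class learnable is to add rare samples that name the distribution [BBKL23, BKMS24]. Exact names are useless to us, because they let the analysts agree. We use noisy names. The law of the noisy name then becomes part of the distribution to be learned, so it needs a rarer noisy name of its own, and so on. We call the resulting Markov chain a *ladder*.

Each new level threatens the lower bound. Analysts who can estimate the law of a name could try to sample a common name from it. We must therefore make the class hard again at every level, while keeping the names accurate.

To do so, we use the gap between $\ell_1$ and $\ell_2$ that underlies Kakutani's theorem on product measures [Kak48]. Take infinitely many independent ladders, and perturb $J$ of them by an amount $1/D$ each. The joint law moves by only $O(\sqrt J/D)$ in total variation.

On the other hand, a Borel map is continuous on a comeager set. Once two runs disagree, changing a sufficiently remote coordinate can hardly repair the disagreement. Each perturbation therefore destroys a fresh $\Omega(1/D)$ fraction of the remaining agreement. For $D\ll J\ll D^2$, the two laws are close while the two outputs almost never coincide. Baire category was used in a related spirit by Kechris and Sofronidis [KS01] to study equivalence of measures.

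For the positive results we use the Poisson coupling of [AS19]. A seed cannot assign independent randomness to uncountably many possible atoms. We instead label the atoms by the branching nodes of their binary trie, as in PATRICIA tries [Mor68]. There are only countably many labels, and inserting an atom relabels half an old atom on average. This relabeling raises the factor from $2$ to $3$.

### 1.3 AI Disclosure

The results and text of this paper were produced by an AI system. They have not been independently verified.

## 2 Preliminaries

Write $\mathrm{ov}(P,Q)=1-\mathrm{TV}(P,Q)$ for the *overlap*, which is the mass of $P\wedge Q$. Total variation is Borel and convex, does not increase under Markov kernels, and is subadditive over countable products. The affinity $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$ is multiplicative over products and satisfies $\mathrm{TV}^2\le1-\mathrm{BC}^2$.

For Polish $X$, we give $\Delta(X)$ the weak topology, which is Polish. The atoms of a measure, its Lebesgue decomposition, and its density with respect to a fixed measure can all be chosen measurably in the measure [Kal17, Chapter 1].

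For a Polish space $\mathcal O$, let $L^0(\mathcal O)$ be the separable metric space of random variables $\Omega\to\mathcal O$ under convergence in probability. If $F:W\times\Omega\to\mathcal O$ is Borel, then so is $w\mapsto F(w,\cdot)\in L^0(\mathcal O)$. Indeed, its distance to each fixed element is Borel by Fubini's theorem.

A set is *comeager* if it contains a countable intersection of dense open sets, and *meager* if its complement is comeager.

**Fact 2.1** ([Kec95, Sections 8 and 11]). *Let $X,Y$ be nonempty Polish spaces.*

1. *Comeager subsets of $X$ are nonempty. A nonmeager Borel set is comeager in some nonempty open set.*
2. *A Borel map from $X$ to a separable metric space has a continuous restriction to some comeager set.*
3. *(Kuratowski–Ulam.) If $C\subseteq X\times Y$ is comeager, then $\{y:(x,y)\in C\}$ is comeager for comeager many $x$.*

For a point $w$ of a product space, $w[j\to v]$ denotes $w$ with coordinate $j$ replaced by $v$.

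**Lemma 2.2.** *Let $W=\prod_{j\ge1}W^j$ be a product of nonempty Polish spaces, $F:W\times\Omega\to\mathcal O$ a Borel map, and $C\subseteq W$ comeager. There is a comeager $C'\subseteq C$ such that:*

1. *$w\mapsto F(w,\cdot)$ is continuous on $C'$;*
2. *for every $w\in C'$ and every $j$, the section $\{v:w[j\to v]\in C'\}$ is comeager in $W^j$.*

*Proof.* Choose a comeager $C_0\subseteq C$ on which the map is continuous. Let $C_{k+1}$ consist of those $w\in C_k$ for which $\{v:w[j\to v]\in C_k\}$ is comeager for every $j$. Each $C_k$ is comeager by Kuratowski–Ulam. Take $C'=\bigcap_kC_k$. ∎

## 3 Ladders

**Definition 3.1** (Ladder). A *ladder of height $t\ge1$* consists of nonempty Polish spaces $X_0,\dots,X_t$, Markov kernels $T_i:X_i\rightsquigarrow X_{i-1}$ for $1\le i\le t$, and a countable group $G$ of homeomorphisms of $X_t$.

Start a chain at $x\in X_t$ and apply $T_t,T_{t-1},\dots$ in turn. Let $K_i(x)$ be the law of its state in $X_i$. Thus $K_t(x)=\delta_x$ and $K_{t-1}(x)=T_t(x)$.

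A *$\gamma$-edge* is a pair $(x,gx)$ with $g\in G$ and $\mathrm{TV}(T_t(x),T_t(gx))\le\gamma$.

By data processing, every $\gamma$-edge $(x,x')$ satisfies
$$\mathrm{TV}(K_i(x),K_i(x'))\le\gamma\qquad\text{for all }i<t.\tag{1}$$

We first prove hardness against an analyst who is handed $x$ itself and need only approximate the bottom law $K_0(x)$.

**Definition 3.2** (Rounding). A *$\kappa$-rounding* consists of a seed space and a Borel map $F:X_t\times\Omega\to\Delta(X_0)\cup\{\bot\}$ such that $\mathrm{ov}(F(x,\omega),K_0(x))\ge\kappa$ whenever $F(x,\omega)\ne\bot$. We say that $x$ and $x'$ *agree at $\omega$* if $F(x,\omega)=F(x',\omega)\ne\bot$. Write $\mathrm{agr}_F(x,x')$ for the probability of this event.

We want ladders with two properties.

- **(L1)** The ladder is *$\gamma$-predictive* if, for all $x\in X_t$ and $1\le i\le t$, we have $\mathrm{TV}(T_i(y),K_{i-1}(x))\le\gamma$ for $K_i(x)$-almost every $y$.
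- **(L2)** The ladder is *$(\kappa,\gamma,a)$-hard* if, for every $\kappa$-rounding $F$ and every comeager $C\subseteq X_t$, some $\gamma$-edge $(x,x')$ with $x,x'\in C$ has $\mathrm{agr}_F(x,x')\le a$.

**Proposition 3.3.** *For all $t\ge2$ and $\kappa,\gamma\in(0,1/2]$, there is a ladder of height $t$ that is $\gamma$-predictive and $(\kappa,\gamma,\gamma)$-hard.*

Since $\gamma\le1-\kappa/2$, this follows from the next two lemmas by induction on $t$, simultaneously for all $\gamma$.

### 3.1 Height One

**Lemma 3.4.** *For $\kappa,\gamma\in(0,1/2]$, there is a $\gamma$-predictive, $(\kappa,\gamma,1-\kappa/2)$-hard ladder of height $1$.*

*Proof.* Take integers $N\ge1/\gamma$ and $M\ge2/\kappa$. Let $X_1=[M]^N$ and $X_0=[N]\times[M]$. Let $T_1(x)$ be uniform on $\{(i,x_i):i\in[N]\}$, and let $G$ be the group of all permutations of $X_1$. Property (L1) is trivial, and the only comeager set is $X_1$.

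Fix a $\kappa$-rounding $F$. Draw $x$ and $i$ uniformly, and obtain $x'$ by resampling coordinate $i$. Then $(x,x')$ is a $\gamma$-edge. Put
$$u=\min\{1,\,N\,F(x,\omega)(i,x_i)\},\qquad u'=\min\{1,\,N\,F(x',\omega)(i,x_i)\},$$
with $u=1$ if $F(x,\omega)=\bot$, and $u'=0$ if $F(x',\omega)=\bot$.

Given $(x,\omega)$, the mean of $u$ is either $1$ or $\mathrm{ov}(F(x,\omega),T_1(x))$. Hence $\mathbb E u\ge\kappa$. Given $(x',\omega)$, the pair $(i,x_i)$ is uniform on $X_0$, so $\mathbb Eu'\le1/M$.

We have $u=u'$ whenever $x$ and $x'$ agree. They therefore fail to agree with probability at least $\kappa-1/M\ge\kappa/2$. Some fixed pair $(x,x')$ attains this bound. ∎

### 3.2 Adding a Level

**Lemma 3.5.** *Let $\kappa,\gamma\in(0,1/2]$, $c=\kappa/2$, and $\gamma_j=2^{-j-1}\gamma$. Suppose that for each $j\ge1$ there is a $\gamma_j$-predictive, $(\kappa,\gamma_j,1-c)$-hard ladder of height $t$. Then there is a $\gamma$-predictive, $(\kappa,\gamma,\gamma)$-hard ladder of height $t+1$.*

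*Proof.* A superscript $j$ refers to the $j$th given ladder. Choose an even integer $D$ so large that $J=\lceil(2D/c)\ln(1/\gamma)\rceil$ satisfies
$$J\Big(\frac{\pi}{2D}\Big)^2\le\gamma^2.\tag{2}$$

**Construction.** The lower levels are products: $X_i=\prod_jX_i^j$ for $0\le i\le t$, and $T_i=\bigotimes_jT_i^j$ for $1\le i\le t$.

The new level subdivides each edge into $D$ steps. Let
$$W^j=X_t^j\times G^j\times\{0,\dots,D\},$$
with the last two factors discrete. Define a kernel $R^j:W^j\rightsquigarrow X_t^j$ by
$$R^j(x,g,u)=\cos^2\!\Big(\frac{\pi u}{2D}\Big)\delta_x+\sin^2\!\Big(\frac{\pi u}{2D}\Big)\delta_{gx}\tag{3}$$
if $(x,gx)$ is a $\gamma_j$-edge, and by $R^j(x,g,u)=\delta_x$ otherwise. Put $X_{t+1}=\prod_jW^j$ and $T_{t+1}(w)=\bigotimes_jR^j(w_j)$.

On $W^j$, let $G^j$ act on the first factor, and let the finitely supported permutations of $G^j\times\{0,\dots,D\}$ act on the rest. The group $G$ is generated by these actions on single coordinates of $X_{t+1}$. It is countable.

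**Property (L1).** The case $i=t+1$ is trivial, so let $1\le i\le t$. The law $K_i(w)$ is a product over $j$. Its $j$th factor is a mixture of $K_i^j(x)$ and $K_i^j(x')$, where $(x,x')$ is a $\gamma_j$-edge determined by $w_j$, possibly with $x=x'$.

For almost every $y\sim K_i(w)$, each $T_i^j(y_j)$ is within $\gamma_j$ of $K_{i-1}^j(x)$ or of $K_{i-1}^j(x')$. By (1), it is within $2\gamma_j$ of the $j$th factor of $K_{i-1}(w)$. These errors sum to $\gamma$.

**Property (L2).** Fix a $\kappa$-rounding $F$ and a comeager $C\subseteq X_{t+1}$. Let $C'$ be given by Lemma 2.2, where $\bot$ is an isolated point of $\mathcal O=\Delta(X_0)\cup\{\bot\}$.

> **Claim.** Let $w,w'\in C'$ have $a=\mathrm{agr}_F(w,w')>0$. For every sufficiently large $j$, there are $v,v'\in W^j$ in the same orbit such that $w[j\to v]$ and $w'[j\to v']$ lie in $C'$, and
> $$\mathrm{BC}(R^j(v),R^j(v'))\ge\cos\frac{\pi}{2D},\qquad \mathrm{agr}_F(w[j\to v],w'[j\to v'])\le\Big(1-\frac c{2D}\Big)a.$$

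To prove the claim, let $E\subseteq\Omega$ be the event on which $w$ and $w'$ agree.

*Old disagreement persists.* The set $\{(o,o):o\ne\bot\}$ is closed in $\mathcal O^2$. Hence the function
$$(f,f')\mapsto\lambda\big(E^c\cap\{f=f'\ne\bot\}\big)$$
is upper semicontinuous on $L^0(\mathcal O)^2$. It vanishes at $(F(w,\cdot),F(w',\cdot))$.

Every neighborhood of $w$ contains all the points $w[j\to v]$ once $j$ is large, and likewise for $w'$. By continuity on $C'$, for all large $j$,
$$\lambda\big(E^c\cap\{w[j\to v]\text{ and }w'[j\to v']\text{ agree}\}\big)\le\frac{ac}{2D}\tag{4}$$
whenever both modified points lie in $C'$. Fix such a $j$.

*New disagreement can be created.* Let $e$ be the identity of $G^j$. Define $F^j(x,\omega)$ to be the $j$th marginal of $F(w[j\to(x,e,0)],\omega)$, keeping $\bot$ as $\bot$. The $j$th marginal of $K_0(w[j\to(x,e,0)])$ is $K_0^j(x)$, and taking marginals cannot decrease overlap. Thus $F^j$, with the conditioned seed law $\lambda(\cdot\mid E)$, is a $\kappa$-rounding of the $j$th ladder.

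Let $C^j$ be the set of $x\in X_t^j$ such that $w[j\to(x,g,u)]$ and $w'[j\to(x,g,u)]$ lie in $C'$ for all $(g,u)$. It is comeager by Lemma 2.2(2), because $W^j$ is a countable disjoint union of open copies of $X_t^j$. Hardness of the $j$th ladder gives a $\gamma_j$-edge $(x,gx)$ in $C^j$ with $\mathrm{agr}_{F^j}(x,gx)\le1-c$.

Set
$$v_0=(x,e,0),\qquad v_u=(x,g,u)\ \ (0<u<D),\qquad v_D=(gx,e,0).$$
These points lie in one orbit, and $R^j(v_u)$ equals the right side of (3) for every $u$. Consecutive laws therefore have affinity at least $\cos(\pi/2D)$.

Now alternate between the two points. Let $z_u=w[j\to v_u]$ for even $u$, and $z_u=w'[j\to v_u]$ for odd $u$. All $z_u$ lie in $C'$.

If every consecutive pair agrees at $\omega$, then $z_0$ and $z_D$ agree at $\omega$. Since $D$ is even, this implies that $x$ and $gx$ agree under $F^j$. By a union bound, some consecutive pair has agreement probability at most $1-c/D$ given $E$. By (4), its total agreement is at most $a(1-c/D)+ac/(2D)$. This proves the claim.

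To finish, start from any $w=w'\in C'$. Apply the claim $J$ times at distinct coordinates, stopping early if the agreement is zero. The final points lie in $C$ and in the same $G$-orbit. Their agreement is at most $(1-c/2D)^J\le\gamma$. They differ in at most $J$ coordinates, so by (2),
$$\mathrm{TV}(T_{t+1}(w),T_{t+1}(w'))^2\le1-\cos^{2J}\frac{\pi}{2D}\le J\sin^2\frac{\pi}{2D}\le\gamma^2 .$$
They therefore form a $\gamma$-edge. ∎

## 4 The Counterexample

For each $t\ge2$, take the ladder of height $t$ from Proposition 3.3 with $\kappa=\gamma=2^{-t}$, and mark it with a superscript $t$. Extend it upward trivially: for $i>t$, set $X_i^t=X_t^t$ and $T_i^t(x)=K_i^t(x)=\delta_x$.

We run all these ladders in parallel:
$$\Theta=\prod_{t\ge2}X_t^t,\qquad \mathcal X_i=\prod_{t\ge2}X_i^t,\qquad T_i=\bigotimes_{t\ge2}T_i^t,\qquad K_i(\theta)=\bigotimes_{t\ge2}K_i^t(\theta_t).$$

**Construction 4.1.** On the disjoint union $\mathcal X=\bigsqcup_{i\ge0}\mathcal X_i$, let
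$$p_\theta=\sum_{i\ge0}2^{-i-1}K_i(\theta),\qquad\mathcal Q^*=\{p_\theta:\theta\in\Theta\}.$$

A sample is thus the state of the chain at a geometrically distributed level. The space $\mathcal X$ is Polish and uncountable, so a Borel isomorphism carries the class to $[0,1]$.

### 4.1 The Class Is Learnable

*Proof of Theorem 1.3(1).* For $y\in\mathcal X_i$ and $k<i$, let $H_k(y)$ be the law at level $k$ of the chain started at $y$. Define
$$h(y)=2^{-i}\delta_y+\sum_{k<i}2^{-k-1}H_k(y).$$

Let $i\ge1$ and $y\sim K_i(\theta)$. For $t\le i$, we have $y_t=\theta_t$, so $T_i^t(y_t)=K_{i-1}^t(\theta_t)$. For $t>i$, property (L1) bounds the distance between these two laws by $2^{-t}$. Hence $\mathrm{TV}(T_i(y),K_{i-1}(\theta))\le2^{-i}$ almost surely.

Data processing gives $\mathrm{TV}(H_k(y),K_k(\theta))\le2^{-i}$ for all $k<i$. Consequently, almost surely,
$$\mathrm{TV}(h(y),p_\theta)\le2^{-i}+(1-2^{-i})2^{-i}<2^{1-i}.\tag{5}$$

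Given $r\in(0,1]$, let $i$ be least with $2^{1-i}\le r$. The levels from $i$ upward have total mass $2^{-i}>r/4$. By (5), almost every $y$ in these levels satisfies $\mathrm{TV}(h(y),p_\theta)<r$.

**Realizable learning.** Output $h(y)$ for the first sample $y$ of highest level. Taking $r=\alpha$ bounds the failure probability by $e^{-n\alpha/4}$.

**Private learning.** By [AAB+26, Section 6], a class with sample complexity $m$ is $(\varepsilon,\delta)$-DP learnable from
$$O\Big(m\Big(\frac1{512\,m(\alpha/3,1/32)},\frac1{16}\Big)\frac1\varepsilon\log\frac4\delta\log\frac4\beta\Big)$$
samples. Substituting our $m$ gives the stated bound.

**Agnostic learning.** Let $p$ be arbitrary, $\mathrm{OPT}=\inf_\theta\mathrm{TV}(p,p_\theta)$, and $a=\alpha/28$. Choose $\theta$ with $\eta=\mathrm{TV}(p,p_\theta)\le\mathrm{OPT}+a$, and take $r=4(\eta+a)$.

A sample $y\sim p$ satisfies $\mathrm{TV}(h(y),p_\theta)<r$ with probability at least $r/4-\eta=a$. This is also true, trivially, if $r>1$. With probability at least $1-\beta/2$, one of $\lceil\ln(2/\beta)/a\rceil$ candidates $h(y)$ is therefore within $5\,\mathrm{OPT}+9a$ of $p$.

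Given $k$ candidates and $O(\log(2k/\beta)/a^2)$ fresh samples, the minimum distance estimator has error at most three times the best error plus $a$, with probability at least $1-\beta/2$ [DL01]. The resulting error is at most $15\,\mathrm{OPT}+\alpha$. ∎

### 4.2 The Class Is Not Replicably Learnable

*Proof of Theorem 1.3(2).* Fix a learner $A$. With $S,S'\sim p_\theta^n$, define the Borel function
$$g_n(\theta)=\mathbb E\big[\mathbf 1\{A(S,\omega)=A(S',\omega)\}\cdot\mathrm{ov}(A(S,\omega),p_\theta)\big].$$
We show that $\{g_n>4s\}$ is meager for every $n$ and every $s\in(0,1/4)$. Taking a union over $n$ and rational $s$, it follows that comeager many $\theta$ have $g_n(\theta)=0$ for all $n$. Any such $\theta$ proves the theorem.

**Choosing a ladder.** Suppose $\{g_n>4s\}$ is not meager. Then it is comeager in a basic open set, which constrains only finitely many coordinates. Choose an unconstrained coordinate $t$ so large that
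$$2^{-t}\le s\qquad\text{and}\qquad(2n+1)2^{1-t}<s^2.\tag{6}$$
By Kuratowski–Ulam, we can fix the other coordinates of $\theta$ so that
$$C=\{x\in X_t^t:g_n(\theta[t\to x])>4s\}$$
is comeager. Write $p_x=p_{\theta[t\to x]}$.

Let $\Pi$ be the kernel that runs the chain from a point of $\mathcal X$ down to $\mathcal X_0$ and keeps coordinate $t$. Then $\Pi p_x=K_0^t(x)$.

**Extracting a rounding.** We use a random threshold, as in the heavy hitters algorithm of [ILPS22]. Let $\mu_{x,\omega}$ be the law of $A(S,\omega)$ for $S\sim p_x^n$, and put
$$\sigma_{x,\omega}(q)=\mu_{x,\omega}(\{q\})\cdot\mathrm{ov}(q,p_x).$$
Enlarge the seed by an independent uniform $U\in[s,2s]$, and form the finite list
$$\Lambda_x=\{q:\sigma_{x,\omega}(q)>U\}.$$
Let $F(x,(\omega,U))$ be the average of $\Pi q$ over $q\in\Lambda_x$, or $\bot$ if the list is empty.

The function $(x,\omega,q)\mapsto\mu_{x,\omega}(\{q\})$ is Borel by Fubini's theorem. A sum over $\Lambda_x$ is an integral against $\mathbf 1\{\sigma_{x,\omega}(q)>U\}\,\mu_{x,\omega}(dq)/\mu_{x,\omega}(\{q\})$. Hence $F$ is Borel.

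Every $q\in\Lambda_x$ has $\mathrm{ov}(q,p_x)>s\ge2^{-t}$. By data processing and convexity, $F$ is a $2^{-t}$-rounding of the $t$th ladder.

**The rounding agrees too often.** Let $(x,x')$ be any $2^{-t}$-edge in $C$. Since $x\in C$,
$$4s<\mathbb E_\omega\sum_q\mu_{x,\omega}(\{q\})\,\sigma_{x,\omega}(q)\le\mathbb E_\omega\sup_q\sigma_{x,\omega}(q).$$
The supremum therefore exceeds $2s$ with probability at least $2s$. On that event, $\Lambda_x$ is nonempty.

By (1), each level below $t$ changes by at most $2^{-t}$ along the edge. The remaining levels have total mass $2^{-t}$. Thus $\tau=\mathrm{TV}(p_x,p_{x'})\le2^{1-t}$.

For every $\omega$, we have $\mathrm{TV}(\mu_{x,\omega},\mu_{x',\omega})\le n\tau$, and each overlap changes by at most $\tau$. Hence
$$\sum_q|\sigma_{x,\omega}(q)-\sigma_{x',\omega}(q)|\le(2n+1)\tau .$$
The lists differ only if $U$ lies between the two scores of some $q$. By (6), this has probability at most $(2n+1)\tau/s<s$.

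We conclude that $\mathrm{agr}_F(x,x')>s\ge2^{-t}$ for every $2^{-t}$-edge in $C$. This contradicts (L2). ∎

## 5 Couplings from a Seed

We now prove the upper bounds in Theorem 1.5. The lower bounds $3$ and $5/2$ are proved in Appendix A.

**Proposition 5.1.** *Let $\mathcal Z$ be standard Borel and $(\mathcal U,\nu)$ a standard Borel probability space. Consider all distributions on $\mathcal Z\times\mathcal U$ of the form*
$$P=\sum_z\delta_z\otimes f_P(z,\cdot)\,\nu,$$
*where the sum is over a countable set depending on $P$. This family has a Borel correlated sampler with factor $3$.*

*Proof.* Embed $\mathcal Z$ in $\{0,1\}^{\mathbb N}$. The seed contains a fair bit $b$.

**Labels.** Let $B\subset\mathcal Z$ be finite and nonempty. A finite word $v$ is *branching* for $B$ if both $v0$ and $v1$ are prefixes of members of $B$. The *label* of $z\in B$ is $vb$, where $v$ is the longest branching word such that $vb$ is a prefix of $z$. If there is no such $v$, the label is the empty word.

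Let $N(B)$ consist of the empty word and all $vb$ with $v$ branching, and put $N(\emptyset)=\emptyset$. Labeling is a bijection from $B$ to $N(B)$. To decode a label, descend from it in the trie of $B$, taking child $1-b$ at every branching word. Also, $N(B)\subseteq N(B')$ whenever $B\subseteq B'$.

Inserting a point into a nonempty $B$ creates exactly one branching word $v$. If the new point extends $vb$, no old label changes. Otherwise exactly one changes, namely that of the old point to which $vb$ now decodes. So an insertion changes half a label on average over $b$.

Build two finite sets $B,B'$ from their intersection by insertions. It follows that the expected number of common points with different labels in $B$ and $B'$ is at most $|B\triangle B'|/2$.

**The sampler.** For $u\in\mathcal U$ and $s>0$, put $B_P(u,s)=\{z:f_P(z,u)>s\}$. Since $\int|B_P|\,d\nu\,ds=1$, this set is finite almost everywhere; elsewhere replace it by $\emptyset$. Give $\{0,1\}^*\times\mathcal U\times\mathbb R_+$ the measure $\text{counting}\otimes\nu\otimes ds$. The region
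$$R_P=\{(v,u,s):v\in N(B_P(u,s))\}$$
has measure $1$.

The rest of the seed is a Poisson process of points arriving over time with this intensity. Take the first point $(v,u,s)$ to fall in $R_P$, decode $v$ to $z\in B_P(u,s)$, and output $(z,u)$. On the null event that there is no unique first point, output a fixed point.

The triple $(z,u,s)$ is uniform under the graph of $f_P$, so the output has law $P$. The map is Borel because atoms and densities can be chosen measurably.

**Agreement.** Let $\tau=\mathrm{TV}(P,Q)$. The integrals of $|B_P\cup B_Q|$, $|B_P\cap B_Q|$, and $|B_P\triangle B_Q|$ are $1+\tau$, $1-\tau$, and $2\tau$, respectively.

By monotonicity of $N$, the region $R_P\cup R_Q$ has measure at most $1+\tau$. The part of $R_P\cap R_Q$ on which the two decodings coincide has expected measure at least $(1-\tau)-\tau$. The outputs agree if the first point of $R_P\cup R_Q$ falls in this part. The disagreement probability is therefore at most
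$$1-\frac{1-2\tau}{1+\tau}=\frac{3\tau}{1+\tau}\le3\tau.\qquad∎$$

**Corollary 5.2.** *For every $\ell$, the family $\{q^\ell:q\text{ is }\nu\text{-tame}\}$ has a Borel correlated sampler with factor $3$.*

*Proof.* Let $q_c$ be the nonatomic part of $q$. Lift $q$ to $(\mathcal X\sqcup\{*\})\times\mathcal X$ by
$$\tilde q=\sum_xq(\{x\})\,\delta_x\otimes\nu+\delta_*\otimes q_c .$$
For any two $\nu$-tame distributions $q,q'$, a single kernel produces both lifts. It sends each atom $x$ of $q+q'$ to $\delta_x\otimes\nu$, and every other $x$ to $(*,x)$. Hence $\mathrm{TV}(\tilde q^\ell,\tilde q'^\ell)\le\mathrm{TV}(q^\ell,q'^\ell)$.

Apply Proposition 5.1 to $\tilde q^\ell$. In each coordinate $(z,u)$ of the output, return $u$ if $z=*$, and $z$ otherwise. ∎

**Corollary 5.3.** *For standard Borel $\mathcal Y$, there is a correlated sampler with factor $3$ on all of $\Delta(\mathcal Y)$. For each probability measure $\mu$, its restriction to $\{P:P\ll\mu\}$ is Borel.*

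*Proof.* We use the classical decomposition of the space of measures into mutually singular parts. By Zorn's lemma, choose a maximal family $(\nu_z)_{z\in I}$ of pairwise singular distributions. It has at most continuum many members, so we may take $I\subseteq\{0,1\}^{\mathbb N}$. By maximality, every $P$ is a countable sum $\sum_zg_z\nu_z$.

Choose Borel maps $\varphi_z:[0,1]\to\mathcal Y$ sending Lebesgue measure to $\nu_z$. The lift of $P$ with density $f(z,u)=g_z(\varphi_z(u))$ preserves total variation. Apply Proposition 5.1 to the lift, and return $\varphi_z(u)$. When $P\ll\mu$, only a fixed countable set of indices $z$ occurs, so the resulting map is Borel there. ∎

## 6 Replicable Learners

With these samplers, the reduction suggested in the introduction goes through. Its analysis follows the ghost sample argument of [AAB+26].

**Theorem 6.1.** *Let $\mathcal Q$ be learnable with sample complexity $m$. Let $\alpha,\rho\in(0,1)$, $\ell=m(\alpha,\rho/4)$, and $\eta=\rho/(24\ell)$.*

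1. *If all members of $\mathcal Q$ are $\nu$-tame, a Borel learner meets the replicability guarantee of Definition 1.2 with $n=m(\eta,\rho/4)$.*
2. *For arbitrary $\mathcal Q$, the guarantee is met with $n=2m(\eta/2,\rho/8)$ by a map that need not be Borel, but is measurable for the completion of $p^n\otimes\lambda$ for every $p$.*

*Proof.* Let $L$ be the given learner. Each call to $L$ or to the sampler $\Phi$ uses its own independent part of the seed. In both cases, the algorithm computes an estimate $\hat q$, draws $Z=\Phi(\hat q^\ell,\omega)$, and returns $L(Z)$.

Suppose $\mathrm{TV}(\hat q,p)\le\eta$ with probability at least $1-\rho/4$. Compare both runs with $Z^*=\Phi(p^\ell,\omega)$. A run with an accurate $\hat q$ has $Z\ne Z^*$ with probability at most $3\ell\eta=\rho/8$. Also, $L(Z^*)$ is inaccurate with probability at most $\rho/4$. The total failure probability is at most $2(\rho/4+\rho/8)+\rho/4=\rho$. It remains to define $\hat q$.

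**Part 1.** Take $L(S)$ and replace its nonatomic $\nu$-singular part by a multiple of $\nu$ of equal mass. This operation is Borel and gives a $\nu$-tame $\hat q$. It cannot decrease the overlap with a $\nu$-tame $p$. Use the sampler of Corollary 5.2.

**Part 2.** Run $L$ on the two halves of $S$ to obtain $q_1,q_2$. Let $\hat q$ be $q_1\wedge q_2$ normalized, or a fixed distribution $q_0$ if this measure is zero. If both estimates are within $\eta/2$ of $p$, then $q_1\wedge q_2\wedge p$ has mass at least $1-\eta$, so $\mathrm{TV}(\hat q,p)\le\eta$. Use the sampler of Corollary 5.3.

For measurability, fix $p$ and put $\bar q=\mathbb Eq_2$. Given $q_1$, choose a $\bar q$-null set carrying the $\bar q$-singular part of $q_1$. By independence, $q_2$ almost surely gives this set mass zero. Thus $\hat q\ll\bar q+q_0$ almost surely. By Corollary 5.3, the algorithm coincides almost everywhere with a Borel map. ∎

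**Remark 6.2.** The same reduction works with any finite factor in place of $3$, after adjusting $\eta$. Since $[0,1]^\ell$ is Borel isomorphic to $[0,1]$, a Borel sampler on $\Delta([0,1])$ with finite factor would make $\mathcal Q^*$ replicably learnable. This proves the first assertion of Theorem 1.5(2).

## A Lower Bounds for Correlated Samplers

Let $\Phi$ be a correlated sampler with factor $c<\infty$ on the finitely supported distributions on $[0,1]$. For a finite set $B$, write $\Phi(B)$ for its output on the uniform distribution over $B$.

Both proofs find two points that the seed treats almost identically when only one of them is present. When both are present, they must be selected on disjoint events, and this forces extra disagreement. Below, $r$ is fixed while $k\to\infty$, and implied constants may depend on $r$ and $c$.

### A.1 Borel Samplers

**Proposition A.1.** *If $\Phi$ is Borel, then $c\ge3$.*

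*Proof.* Fix disjoint intervals $I_1,\dots,I_k$. For $x\in\prod_iI_i$, let $\iota_x(\omega)\in[k]$ be the index of the point $\Phi(\{x_1,\dots,x_k\})$, with index $1$ on the null event that it is none of them.

The map $x\mapsto\iota_x$ is Borel into the separable space $L^0([k])$. So there are a random variable $\iota$ and a Borel set $H$ of positive Lebesgue measure such that $\Pr[\iota_x\ne\iota]\le1/k$ for all $x\in H$.

The set $H$ contains a box $\prod_i\{a_i,b_i\}$ with $a_i\ne b_i$. Indeed, take a cube in which $H$ has density greater than $1-2^{-k}$. Draw $a,b$ independently from the cube, and take a union bound over the $2^k$ corners.

We apply the leave-one-out configuration of [AS19] to these pairs. Draw a uniform corner $x$ of the box and a uniform set $R\subseteq[k]$ of size $r+1$. For $i\in R$, put
$$Z_i=\Phi\Big(\{x_1,\dots,x_k\}\cup\bigcup_{l\in R\setminus\{i\}}\{a_l,b_l\}\Big).$$
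These sets have size $K=k+r$, and their uniform distributions are at pairwise distance $1/K$. Let $(i,j)$ be a uniform ordered pair of distinct elements of $R$.

The set defining $Z_j$ does not depend on whether $x_i$ is $a_i$ or $b_i$. Hence
$$\Pr[Z_j=x_i,\ \iota=i]\le\tfrac12\Pr[\iota=i]=\frac1{2k}.$$
Given $x$, $\omega$, and $R\setminus\{i\}$, the value $Z_i$ is determined, while $i$ is uniform among $k-r$ indices. Hence
$$\Pr[Z_i=x_i,\ \iota\ne i]\le\frac{\Pr[Z_i\ne x_\iota]}{k-r}\le\frac{cr/K+1/k}{k-r}=O(k^{-2}).$$

We have $\Pr[Z_j\in\{a_i,b_i\}]=2/K$. On this event, $Z_j=Z_i$ forces both to equal $x_i$. Therefore
$$\Pr\big[Z_j\in\{a_i,b_i\},\ Z_j\ne Z_i\big]\ge\frac2K-\frac1{2k}-O(k^{-2})=\frac{3}{2k}-O(k^{-2}).$$

Given $x,R,\omega,j$, this event holds for at most one of the $r$ values of $i$. It also implies that the $r+1$ outputs are not all equal. Thus they are not all equal with probability at least $3r/(2k)-O(k^{-2})$.

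In that case, at least a fraction $2/(r+1)$ of the pairs differ. It follows that
$$\frac cK\ge\Pr[Z_i\ne Z_j]\ge\frac{3r}{(r+1)k}-O(k^{-2}).$$
Let $k\to\infty$ and then $r\to\infty$. ∎

### A.2 Arbitrary Samplers

**Proposition A.2.** *Even without measurability in the input distribution, $c\ge5/2$.*

*Proof.* Fix a set $B$ of size $k+r$, and put $K=k+1$. For $x\notin B$ and $R\subseteq B$ of size $r$, let
$$W_x^R=\Phi\big((B\setminus R)\cup\{x\}\big).$$
The finite tuple of events $(\{W_x^R=x\})_R$ lies in a separable metric space, and there are uncountably many $x$. So there are distinct $a,b\notin B$ such that, for every $R$, the events $\{W_a^R=a\}$ and $\{W_b^R=b\}$ differ in measure by at most $k^{-2}$.

Draw $R$ uniformly, then draw $j$ uniformly from $B\setminus R$. Put
$$V=\Phi\big((B\setminus(R\cup\{j\}))\cup\{a,b\}\big).$$
The events $\{V=W_a^R=a\}$ and $\{V=W_b^R=b\}$ are disjoint, and their union has probability at most $1/K+k^{-2}$. By symmetry, assume the first has at most half this probability, and write $W=W_a^R$.

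Consider the events
$$E_1=\{V\in\{a,b\},\ V\ne W\},\qquad E_2=\{W=j\}.$$
Each implies $V\ne W$ almost surely. Their probabilities satisfy $\Pr[E_1]\ge3/(2K)-k^{-2}$ and $\Pr[E_2]=1/K$.

To bound their intersection, compare with $\Phi(B)$. Given $R$ and $\omega$, the point $j$ is uniform among $k$ values. Given $R\cup\{j\}$ and $\omega$, it is uniform among $r+1$ values. Hence
$$\begin{aligned}\Pr[E_1\cap E_2]&\le\Pr[W=j\ne\Phi(B)]+\Pr[\Phi(B)=j,\ V\in\{a,b\}]\\&\le\frac{\Pr[W\ne\Phi(B)]}{k}+\frac{2}{(r+1)K}.\end{aligned}$$
The first term is $O(k^{-2})$, since $\Pr[W\ne\Phi(B)]\le c(r+1)/k$.

The distributions defining $V$ and $W$ are at distance $1/K$. Therefore
$$\frac cK\ge\Pr[E_1\cup E_2]\ge\frac1K\Big(\frac52-\frac2{r+1}\Big)-O(k^{-2}).$$
Let $k\to\infty$ and then $r\to\infty$. ∎
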